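# The Price of Determinism in Divide-and-Combine Column-Based Matrix Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Divide-and-combine methods select columns from each block of a matrix and then select again among the survivors. We ask how accurate such a method can be if it is deterministic. Let $k$ be the target rank, let every intermediate selection keep $k+s\le 2k$ columns, and let the last one keep $r\le 2k$. Without division, the squared Frobenius error can be brought within a factor $\rho=(r+1)/(r+1-k)$ of the best rank-$k$ error. For a fixed number $h$ of rounds, sufficiently many blocks of sufficient width, and $s\ge\sqrt k$, we show that the best deterministic factor is $\Theta(\rho\,(k/s)^{2h-2})$. With equal budgets this is $\Theta(\rho^{2h-1})$, so one division cubes the factor. The upper bound is attained in polynomial time. The lower bound allows unlimited computation and unlimited side information in the messages. With exactly $k$ columns throughout, we prove a lower bound $\Omega(k^h)$, which is tight if the conjecture of Goreinov, Tyrtyshnikov and Zamarashkin holds.

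## 1 Introduction

A data matrix $M\in\mathbb R^{m\times n}$ is often summarized by a few of its own columns, which, unlike singular vectors, keep the meaning and sparsity of the data. On one machine this costs little accuracy. For $r\ge k$, a deterministic polynomial-time algorithm finds $r$ columns $C$ with

$$\|M-CC^+M\|_F^2\le\rho\,\|M-M_k\|_F^2,\qquad \rho=\frac{r+1}{r+1-k},\tag{1}$$

where $M_k$ is a best rank-$k$ approximation [Guruswami and Sinop, 2012].

For large matrices, Pi *et al.* [2013] proposed to split $M$ into blocks of $l$ columns, keep $k$ columns of each block, and choose the output among those kept. Their method accepts any partition, makes no coherence assumption, and needs no randomness. For $r=k$, their analysis gives a factor $O(k^2l)$ in place of $\rho=k+1$. How much of this loss belongs to their algorithm, and how much must every deterministic method of this kind pay?

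We study this question for $h$ rounds of selection, with $k+s$ columns kept at each intermediate step. The original setting is $h=2$, $s=0$. For fixed $h$, and when every step has at least $3k$ inputs, the best deterministic factor lies between constant multiples of

$$\rho\left(\frac{k^2}{s^2+k}\right)^{h-1}\qquad\text{and}\qquad\rho\left(\frac{k}{s+1}\right)^{2(h-1)}.$$

The bounds match for $s\ge\sqrt k$. For smaller $s$ a gap remains, and we close it only under a conjecture of Goreinov *et al.* [1997]. In the original setting with $r=k$, the factor $O(k^2l)$ improves to $O(k^3)$, and no deterministic method achieves $o(k^2)$. Randomized methods with equal budgets attain $\rho$ in expectation for every $h$, so the loss is due to determinism.

Section 2 fixes the model and lists the tools we use. Section 3 gives the algorithm and reviews earlier work. Section 4 proves both bounds, and Section 5 concludes.

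## 2 Preliminaries

Throughout, $0\le s\le k$, $k\le r\le 2k$ and $h\ge2$. We write $|x|$ for the Euclidean norm of a vector or linear functional, $e_j$ for a standard basis vector, and $\sigma_k$ for the $k$-th largest singular value. For a vector or a tall matrix, a subscript $S$ selects the rows in $S$. A *residual projector* is a matrix $Q=I-P$, where $P$ is an orthogonal projector of rank at most $k$. Thus $\|B-B_k\|_F=\min_Q\|QB\|_F$.

### 2.1 Divide-and-Combine Schemes

Fix a rooted tree whose $n$ leaves all have depth $h$. The leaves are the columns of $M$, and the nodes of height one are the blocks. Let $M_v$ be the submatrix below a node $v$.

A *scheme* assigns to every node $v$ a set $S_v$ of columns. A leaf keeps its column. Any other node keeps a subset of the columns kept by its children, of size at most $r$ at the root and at most $k+s$ elsewhere. The scheme is *deterministic* if each $S_v$ is a function of $M_v$. These functions are arbitrary and may differ between nodes. In particular, a node may know everything about the columns discarded below it, although it cannot bring them back.

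Let $C$ consist of the columns kept by the root. The scheme has *factor* $\alpha$ if, for all $m$ and all $M\in\mathbb R^{m\times n}$,

$$\|M-CC^+M\|_F^2\le\alpha\|M-M_k\|_F^2 .$$

The approximation $CC^+M$ is called a CX factorization. Requiring it to have rank $k$ increases $\alpha$ by at most one, because $\|M-CC^+M_k\|_F^2\le\|M-M_k\|_F^2+\|M-CC^+M\|_F^2$.

### 2.2 Sparsification and Row Selection

We use three results, each with a deterministic polynomial-time algorithm.

**(A)** Given vectors $f_j\in\mathbb R^{k+1}$, there are weights $w_j\ge0$, at most $9(k+1)$ of them nonzero, with $\sum f_jf_j^\top\preceq\sum w_jf_jf_j^\top\preceq4\sum f_jf_j^\top$ [Batson *et al.*, 2012].

**(B)** A rank-$k$ matrix has an interpolative decomposition: it equals $k$ of its columns times a matrix with entries in $[-2,2]$ [Gu and Eisenstat, 1996].

**(C)** If $U\in\mathbb R^{N\times k}$ has orthonormal columns and $k<p\le N$, there is a nonnegative diagonal matrix $D$ with at most $p$ nonzero entries such that $U^\top DU\succeq(1-\sqrt{k/p})^2I$ and $D\preceq(1+\sqrt{N/p})^2I$. This is dual set spectral sparsification [Boutsidis *et al.*, 2011].

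Call $\omega\ge1$ *admissible* if every $U\in\mathbb R^{N\times k}$ with orthonormal columns and $N\le18k$ has a set $S$ of at most $k+s$ rows with $\sigma_k(U_S)\ge1/\omega$. If $N\le k+s$, we can take all rows. Otherwise, (B) gives $1/\sigma_k(U_S)\le2\sqrt{kN}\le 9k$ for $s=0$, and (C) gives

$$\frac1{\sigma_k(U_S)}\le\frac{\sqrt{k+s}+\sqrt N}{\sqrt{k+s}-\sqrt k}\le\frac{14k}{s}$$

for $s\ge1$. So $\omega=28k/(s+1)$ is admissible, and the rows can be found in polynomial time.

The *GTZ conjecture* [Goreinov *et al.*, 1997] says that every real $N\times k$ matrix with orthonormal columns has $k$ rows with $\sigma_k(U_S)\ge1/\sqrt N$. It would make $\omega=\sqrt{18k}$ admissible. We assume it only where we say so.

### 2.3 Gaussian Matrices

Let $G$ be a $2d\times d$ standard Gaussian matrix with range $Y$. There is an absolute constant $C_K$ such that the following hold with probability tending to one as $d\to\infty$.

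**(D)** $\sigma_d(G)\ge\sqrt d/5$ [Davidson and Szarek, 2001].

**(E)** $\|v\|_1\ge\sqrt d\,|v|/C_K$ for all $v\in Y^\perp$. This is Kashin's theorem for a uniformly random subspace [Kashin, 1977; Pisier, 1989].

## 3 Methodology

### 3.1 Framework

We retain the outline of Pi *et al.* [2013], but each kept column carries a weight. Fix an admissible $\omega$.

**Divide** Assign the columns to the leaves in any order, each with weight one.

A non-root node collects the weighted columns of its children in a matrix $B$ and passes on $B\Omega$, where $\Omega$ selects and rescales columns. If $B$ has at most $k+s$ columns, then $\Omega=I$. Otherwise the next three stages determine $\Omega$.

**Approximation** Compute $V$ with $k$ orthonormal columns such that $B_k=BVV^\top$. Put $E=B-B_k$.

**Reweighting** Let $f_j\in\mathbb R^{k+1}$ be row $j$ of $V$ followed by the norm of column $j$ of $E$. Apply (A), and put $D=\mathrm{diag}(w)$. Then

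$$I\preceq V^\top DV\preceq4I,\qquad\|ED^{1/2}\|_F\le2\|E\|_F.\tag{2}$$

**Selection** Factor the rows of $D^{1/2}V$ with $w_j>0$ as $UT$, where $U$ has $k$ orthonormal columns and $T$ is square. Choose at most $k+s$ rows $S$ with $\sigma_k(U_S)\ge1/\omega$. Let $\Omega$ consist of the columns of $\omega D^{1/2}$ indexed by $S$.

**Ensemble** The root applies the algorithm of (1) to its weighted matrix $B$ and returns the corresponding columns of $M$.

### 3.2 Running Time Analysis

Take $\omega=28k/(s+1)$. A non-root node with $N$ input columns computes one truncated SVD and the residual norms. Its remaining work is polynomial in $N$ and $k$ and independent of $m$. It sends at most $k+s$ columns and their weights. Nodes of equal height work in parallel, and no node looks at a column discarded below it.

### 3.3 Related Work

Tournament pivoting [Demmel *et al.*, 2015] is a deterministic scheme with $s=0$. Its guarantees lose a polynomial in $k$ at each level. Cohen *et al.* [2015] construct deterministic, mergeable summaries of $O(k/\varepsilon^2)$ weighted columns, which cover budgets of a large multiple of $k$. Our reweighting stage follows their use of sparsification and that of Boutsidis *et al.* [2011]. Altschuler *et al.* [2016] analyze greedy selection under a random partition, and Boutsidis *et al.* [2016] use randomness and interaction.

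Our algorithm is assembled from known tools. The main contribution is the lower bound showing that its loss is necessary. We know of no earlier lower bound for all deterministic schemes that compounds over the rounds.

Several ingredients of that proof have precedents. For determinant maximization, Indyk *et al.* [2020] find directions that a summary misses and mask the others with very long vectors. Simplices give lower bounds for centralized selection [Deshpande *et al.*, 2006; Dereziński *et al.*, 2020]. Appending a small multiple of the identity is a known way to turn large coefficients into approximation error; see Kozyrev and Osinsky [2026]. Lemma 2 below is an explicit estimate of the type proved by Szarek [1991].

## 4 Theoretical Analysis

We first bound what one node loses and show that the loss can be forced at every level. We then turn these statements into bounds on the CX error.

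### 4.1 Main Results

**Theorem 1.** *For the matrix $\Omega$ of Section 3.1, there is an $X$ with $\|X\|_2\le1$ such that every residual projector $Q$ satisfies*

$$\|QB\Omega\|_F\le4\omega\|QB\|_F,\qquad\|B-B\Omega X\|_F\le4\omega\|QB\|_F .$$

*Proof.* If $B$ has at most $k+s$ columns, take $X=I$. Otherwise, (2) gives

$$\|QB\Omega\|_F\le\omega\|QBVV^\top D^{1/2}\|_F+\omega\|ED^{1/2}\|_F\le2\omega\|QB\|_F+2\omega\|E\|_F,$$

and $\|E\|_F\le\|QB\|_F$. Next, $T^\top T=V^\top DV\succeq I$, so $\Omega^\top V=\omega U_ST$ has $\sigma_k\ge1$. Hence $X=(V^\top\Omega)^+V^\top$ satisfies $\|X\|_2\le1$ and $B_k\Omega X=B_k$. Thus $B-B\Omega X=E-E\Omega X$, whose Frobenius norm is at most $(1+2\omega)\|E\|_F$. □

For the converse we need a subspace on which every choice of coordinates is poor. The following tail bound is strong enough for a union bound over all choices.

**Lemma 2.** *If $H$ is a $(d+s+1)\times d$ standard Gaussian matrix and $\tau>0$, then*

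$$\Pr[\sigma_d(H)^2\ge\tau]\le\exp(s^2-d\tau/4).$$

*Proof.* The eigenvalues of $H^\top H$ have the Wishart density

$$\pi(\lambda)\propto\prod_i\lambda_i^{s/2}e^{-\lambda_i/2}\prod_{i<j}|\lambda_i-\lambda_j|.$$

Let $F(\tau)$ be the probability that all $\lambda_i\ge\tau$, let $\mathbb E_\tau$ denote expectation conditioned on this event, and put $Z=\sum_i1/\lambda_i$. Substituting $\lambda_i=\mu_i+\tau$ and differentiating gives

$$(\log F)'(\tau)=-\frac d2+\frac s2\,\mathbb E_\tau Z.$$

The function $1-\tau/\lambda$ vanishes at $\lambda=\tau$, so $\sum_i\partial_i[(1-\tau/\lambda_i)\pi]$ integrates to zero over $[\tau,\infty)^d$. That is,

$$\mathbb E_\tau\left[\sum_i\frac{\tau}{\lambda_i^2}+\sum_{i<j}\frac{\tau}{\lambda_i\lambda_j}+\sum_i\Big(1-\frac\tau{\lambda_i}\Big)\Big(\frac{s}{2\lambda_i}-\frac12\Big)\right]=0.$$

The first two sums total at least $\tau Z^2/2$, and the third is at least $-d/2$. Hence $\mathbb E_\tau Z\le\sqrt{d/\tau}$. Integrating from $F(0)=1$ yields $\log F(\tau)\le-d\tau/2+s\sqrt{d\tau}\le s^2-d\tau/4$. □

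**Theorem 3.** *There is an absolute $c_0>0$ with the following property. For every $d\ge1$ there is a subspace $Y\subseteq\mathbb R^{2d}$ such that, for every set $S$ of at most $\dim Y+s+1$ coordinates, some $y\in Y$ satisfies*

$$\|y_S\|_\infty\le1,\qquad|y|^2\ge\frac{c_0d^3}{s^2+d}.$$

*Proof.* Let $C_0$ be a large absolute constant. If $d<C_0(s+1)$, then $d^2/(s^2+d)\le2C_0^2$, and the line through the all-ones vector works.

Otherwise, draw $G$ and $Y$ as in Section 2.3. It suffices to treat sets of size exactly $d+s+1$. Put $\tau=4(s^2+4d)/d$. By Lemma 2, all these sets satisfy $\sigma_d(G_S)^2<\tau$, except with probability at most $4^de^{-4d}$. Since $d\ge C_0$, we can fix $G$ for which this, (D) and (E) all hold. For each $S$ there is then a unit vector $y^0\in Y$ with

$$|y^0_S|\le\beta:=10\sqrt{s^2+4d}\,/\,d.$$

Linear programming duality gives

$$\sup\{\langle y,y^0\rangle:y\in Y,\ \|y_S\|_\infty\le1\}=\inf\{\|v\|_1:\operatorname{supp}v\subseteq S,\ v-y^0\in Y^\perp\},$$

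where the supremum is attained or infinite. Any $v$ on the right satisfies $1=\langle v,y^0\rangle\le\beta|v|$. By (E),

$$\|v\|_1\ge\|v-y^0\|_1-\sqrt{2d}\ge\frac{\sqrt d}{C_K}\Big(\frac1\beta-1\Big)-\sqrt{2d}\ge\frac{\sqrt d}{2C_K\beta}.$$

The last step holds because $\beta$ is small when $C_0$ is large. So some feasible $y$ has $|y|^2\ge d/(4C_K^2\beta^2)$, as required. □

To repeat this loss across levels, we use a game between a builder and a selector. Fix $d$, and put

$$b=2d,\qquad\Gamma=\frac{c_0d^3}{16(s^2+d)}.$$

The game is played on a Euclidean space $U$.

- At height $0$, the builder presents one vector of $U$, and it is kept.
- At height $j\ge1$, the builder plays $b$ games of height $j-1$ in turn, on subspaces of $U$ of its choice. It then presents at most $\dim U$ further vectors of $U$, called *anchors*. From these anchors and the vectors kept in the $b$ subgames, the selector keeps at most $\dim U+s+1$.

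The selector's moves are sets of indices, so a fixed strategy of the builder has finitely many possible plays.

**Theorem 4.** *If $\dim U\ge1+jb$, the builder has a strategy at height $j$ such that every play ends with a linear functional $\theta$ on $U$ satisfying*

$$|\theta(x)|\le1\ \text{ for all finally kept }x,\qquad\sum_{x\text{ presented}}\theta(x)^2\ge\Gamma^j.$$

*The sum includes the vectors presented in all subgames.*

*Proof.* At height $0$, present any $x\ne0$ and take $\theta(x)=1$. For $j\ge1$, fix $Y$ and one vector $y$ for each set $S$ from Theorem 3. Let $\varepsilon>0$ be small.

Put $U_1=U$. Play subgame $i$ on $U_i$ with the inductive strategy, obtaining $\theta_i\ne0$. Extend $\theta_i$ by zero on $U_i^\perp$, and put $U_{i+1}=U_i\cap\ker\theta_i$. Each step removes one dimension, so the inductive hypothesis applies. The $\theta_i$ are linearly independent, and $\theta_i$ vanishes on all later subgames.

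Multiplying every vector of a strategy by $L$ divides its functional by $L$. There are finitely many plays, so we can scale subgame $i$ in advance to ensure $|\theta_i|\le\varepsilon$ on all vectors of earlier subgames. Writing $\theta_y=\sum_iy_i\theta_i$, we obtain

$$|\theta_y(x)-y_i\theta_i(x)|\le\varepsilon\|y\|_1\qquad\text{for }x\text{ in subgame }i.\tag{3}$$

The common kernel $K\subseteq U$ of $\{\theta_y:y\in Y\}$ has dimension $\dim U-\dim Y$. Let $R$ bound the norms of all vectors of the subgames. As anchors, present an orthonormal basis of $K$ multiplied by $R\,\Gamma^{j/2}$.

If the selector discards an anchor with unit direction $u$, then $\theta=\langle u,\cdot\rangle/R$ works.

Otherwise it keeps at most $\dim Y+s+1$ other vectors. Let $S$ index the subgames they come from, take the corresponding $y$, and put $\theta=\theta_y/2$. This functional vanishes on the anchors. By (3), its magnitude on the other kept vectors is at most $(1+\varepsilon\|y\|_1)/2\le1$. If the subgames present $N$ vectors in all, then (3) also gives

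$$\Big(\sum_x\theta_y(x)^2\Big)^{1/2}\ge|y|\,\Gamma^{(j-1)/2}-\varepsilon\|y\|_1\sqrt N\ge\tfrac12|y|\,\Gamma^{(j-1)/2}.$$

Both requirements on $\varepsilon$ can be met in advance, since there are finitely many $y$ and $N$ is bounded in terms of $j$, $b$ and $\dim U$. As $|y|^2\ge16\Gamma$, the claim follows. □

### 4.2 Theoretical Analysis for CX

**Theorem 5.** *On every tree of depth $h$, the scheme of Section 3.1 has factor $\rho\,(8\omega)^{2(h-1)}$. In particular, the factor*

$$\rho\left(\frac{224\,k}{s+1}\right)^{2(h-1)}$$

*is achieved deterministically in polynomial time.*

*Proof.* Put $\kappa=4\omega$, and choose $Q$ with $\|QM\|_F=\|M-M_k\|_F$. We claim that the output $B_v$ of a non-root node of height $j$ satisfies $M_v=B_vX_v+R_v$, with

$$\|X_v\|_2\le1,\qquad\|QB_v\|_F\le\kappa^j\|QM_v\|_F,\qquad\|R_v\|_F\le j\kappa^j\|QM_v\|_F.$$

This is clear for leaves. Concatenating siblings preserves all three bounds, because the coefficient matrix becomes block diagonal and squared Frobenius norms add. Applying Theorem 1 to the concatenation gives the claim at the next height.

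At the root, therefore, $M=BX+R$ with these bounds for $j=h-1$. By (1),

$$\|M-CC^+M\|_F\le\|B-CC^+B\|_F+\|R\|_F\le(\sqrt\rho+h-1)\,\kappa^{h-1}\|QM\|_F.$$

Finally, $\sqrt\rho+h-1\le2^{h-1}\sqrt\rho$. □

**Theorem 6.** *There is an absolute $c>0$ with the following property. Let $k\ge100h$, and let every internal node of the tree have at least $3k$ children. If a deterministic scheme has factor $\alpha$, then*

$$\alpha\ge\frac\rho h\left(\frac{c\,k^2}{h^2s^2+hk}\right)^{h-1}.$$

*Proof.* We play the game below many children of the root, with the scheme as selector. We then arrange the resulting functionals in simplices, which costs the root a further factor of order $\rho$.

Assume $\alpha<\infty$. Put $d=\lfloor k/(4h)\rfloor\ge25$ and $g=r-k+1$. There are two cases.

- In *case A*, $g\le k/8$. Put $q=2g$ and $p=\lfloor k/(2q)\rfloor$. Then $p\ge2$ and $p\ge k/(8g)\ge\rho/24$.
- In *case B*, $g>k/8$, so $\rho\le24$. Put $q=1$ and $p=\lfloor k/2\rfloor$.

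In both cases $t=pq$ lies in $[k/4,k/2]$. Group $t$ children of the root into $q$ classes of size $p$. Let $\varepsilon\in(0,1)$ be small. Below, $o(1)$ refers to $\varepsilon\to0$ with the tree fixed, and is uniform over all plays.

**Step 1: signals.** Put $W_1=\mathbb R^k$. For $i=1,\dots,t$, choose a unit vector $u_i\in W_i$, and play the strategy of Theorem 4 at height $h-1$ on $W_i\cap u_i^\perp$. Choose the sign of the resulting functional $\theta_i$ so that $\sum_x\theta_i(x)\ge0$.

Each presented vector $x$ will become a *game column* below child $i$, with *signal* $L_i(x+u_i)$ for a scale $L_i>0$. Let $\varphi_i$ be the functional on $\mathbb R^k$ that vanishes on $W_i^\perp$ and satisfies

$$\varphi_i\big(L_i(x+\zeta u_i)\big)=\theta_i(x)+2\zeta\qquad(x\in W_i\cap u_i^\perp,\ \zeta\in\mathbb R).$$

Put $W_{i+1}=W_i\cap\ker\varphi_i$. Game $i$ is then played in dimension $k-i\ge k/2\ge1+(h-1)b$, as Theorem 4 requires.

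Since there are finitely many plays, we can fix $L_i$ before game $i$ so that $|\varphi_i|\le\varepsilon$ on all earlier signals. The $\varphi_i$ are linearly independent, and $\varphi_i$ vanishes on the signals of later games. On the signals finally kept in game $i$, it takes values in $[1,3]$.

Let $\Phi\ge1$ bound every $|\varphi_i|$ and the norm of every game signal, over all plays. Put $\delta=\varepsilon/\Phi$ and $\eta=\varepsilon\delta$. The builder's strategy does not depend on $\delta$ or $\eta$.

**Step 2: the matrix.** Each game of height $j$ occupies a node of height $j$, and its subgames occupy $b$ children of that node. Its anchors occupy further leaves of that node if $j=1$, and leaves below one further child if $j\ge2$. Each game node of height one also receives $k$ *fillers*, with signals $\delta e_1,\dots,\delta e_k$. All this fits within $3k$ children.

Write $\varphi_y=\sum_iy_i\varphi_i$. In case A, let $Y_*\subseteq\mathbb R^t$ consist of the vectors that sum to zero on each class. Below one further child of the root, place $k-t+q$ *root anchors*. Their signals are an orthonormal basis of the common kernel of $\{\varphi_y:y\in Y_*\}$, multiplied by $\Phi/\varepsilon$. Case B has no root anchors.

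A used leaf $j$ with signal $a_j$ receives the column

$$m_j=(a_j,\ \eta\nu_j,\ \eta e_j)\in\mathbb R^k\times\mathbb R^q\times\mathbb R^n.$$

Here $\nu_j=e_\gamma$ for a game column in class $\gamma$, and $\nu_j=0$ for fillers and root anchors. All other columns are zero.

The number $n_j$ of used leaves below a game node of height $j$ satisfies $n_1\le3k$ and $n_j\le bn_{j-1}+k$. Hence $n_j\le4kb^{j-1}$. The first $k$ rows of $M$ have rank at most $k$, so

$$\|M-M_k\|_F^2\le2\eta^2(4tkb^{h-2}+k)\le10\,\eta^2\,tk\,b^{h-2}.\tag{4}$$

**Step 3: the scheme is a legal selector.** When the selector must move at a game node $v$, all of $M_v$ has been fixed. By determinism, so has $S_v$. We let the selector keep the game columns in $S_v$.

Let $U$ be the space of this game, and suppose that $S_v$ contains more than $\dim U+s+1$ game columns. Their signals span at most $\dim U+1$ dimensions, and $S_v$ contains at most $k-\dim U-2$ fillers. So some unit vector $w\in\mathbb R^k$ is orthogonal to all signals in $S_v$.

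Run the scheme on the matrix that equals $M_v$ below $v$ and is zero elsewhere. Its output is orthogonal to $(w,0,0)$, so the fillers contribute squared error at least $\delta^2$. The best rank-$k$ squared error is at most $2n\eta^2$. Thus $\alpha\ge1/(2n\varepsilon^2)$, which is false for small $\varepsilon$. All moves are therefore legal, and the construction of $M$ can be completed.

**Step 4: a certificate of error.** Let $S$ be the root's selection. Given a functional $\varphi$ on $\mathbb R^k$ and $z\in\mathbb R^q$, put $\xi_j=\varphi(a_j)-\langle z,\nu_j\rangle$, with $\xi_j=0$ for unused leaves. The vector

$$\Big(\eta\varphi,\ -z,\ -\sum_{j\in S}\xi_je_j\Big)$$

is orthogonal to every selected column. Its inner product with $m_j$ is $\eta\xi_j$ for $j\notin S$. Hence

$$|m_j-CC^+m_j|^2\ge\frac{\eta^2\xi_j^2}{\eta^2|\varphi|^2+|z|^2+\sum_{j'\in S}\xi_{j'}^2}\qquad(j\notin S).\tag{5}$$

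We will use that $\eta|\varphi_i|\le\varepsilon$, and that $|\varphi_i|\le\varepsilon$ on the signals of all fillers and of all game columns outside child $i$.

**Step 5: case A.** The total squared error is at most $2n\alpha\eta^2$. For small $\varepsilon$ this has two consequences.

First, all root anchors are selected. If one with unit direction $w$ were not, then (5) with $\varphi=\langle w,\cdot\rangle/\Phi$ and $z=0$ would give squared error at least $\eta^2/(\varepsilon^2(r+1))$.

Second, call one of the $t$ children *empty* if none of its game columns is selected. No class has two empty children $i,i'$. If it did, take $\varphi=\varphi_i-\varphi_{i'}$ and $z=0$. This functional vanishes on the root anchors, so the denominator in (5) is $o(1)$. Over the game columns of child $i$ we have $\sum_j\xi_j^2\ge4-o(1)$, because $\sum_x(\theta_i(x)+2)^2\ge4$. The squared error divided by $\eta^2$ would then tend to infinity.

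By the first fact, at most $r-(k-t+q)=t-g-1<t-q/2$ game columns are selected. By the second, every class contributes at least $p-1$ of them. So more than $q/2$ classes have one empty child and exactly one selected game column in each other child.

Fix such a class $\gamma$, with empty child $i_0$. For each other child $i$ of the class, let $j_i$ be its selected game column and put $y_i=1/\varphi_i(a_{j_i})\in[1/3,1]$. Let $y_{i_0}$ be minus the sum of these numbers, and let $y$ vanish outside the class. Then $y\in Y_*$ and $|y_{i_0}|\ge(p-1)/3\ge p/6$.

Apply (5) with $\varphi=\varphi_y$ and $z=e_\gamma$. Every selected column has $\xi_j=o(1)$, so the denominator is $1+o(1)$. A game column of child $i_0$ that comes from the vector $x$ has

$$-\xi_j=|y_{i_0}|\,\theta_{i_0}(x)+2|y_{i_0}|+1+o(1).$$

Since $\sum_x\theta_{i_0}(x)\ge0$ and $\sum_x\theta_{i_0}(x)^2\ge\Gamma^{h-1}$, this child contributes squared error at least $(1-o(1))\,\eta^2p^2\Gamma^{h-1}/36$. Different classes contain different columns, so their contributions add. Dividing by (4) and letting $\varepsilon\to0$ gives

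$$\alpha\ge\frac{p\,\Gamma^{h-1}}{720\,k\,b^{h-2}}.$$

**Step 6: case B.** Since $r\le2k$ and $t\ge k/4$, at least $t/2$ of the $t$ children contain at most $16$ selected game columns. For such a child $i$, apply (5) with $\varphi=\varphi_i$ and $z=0$. The denominator is at most $144+o(1)$. The child has at least $b\ge50$ game columns, so its unselected game columns satisfy

$$\sum_j\xi_j^2\ge\sum_x(\theta_i(x)+2)^2-144\ge\Gamma^{h-1}+200-144\ge\Gamma^{h-1}.$$

Summing over these children, dividing by (4) and letting $\varepsilon\to0$ gives $\alpha\ge\Gamma^{h-1}/(2880\,k\,b^{h-2})$.

In both cases, $\alpha\ge c_1\rho\,(b/k)(\Gamma/b)^{h-1}$ for an absolute $c_1>0$. Since $d\ge k/(8h)$,

$$\frac bk\ge\frac1{4h},\qquad\frac\Gamma b=\frac{c_0}{32}\cdot\frac{d^2}{s^2+d}\ge\frac{c_0}{32}\cdot\frac{k^2}{64h^2s^2+8hk}.$$

The theorem follows. □

**Corollary 7.** *Fix $h$, and let $k$ and the tree be as in Theorem 6. For $\sqrt k\le s\le k$, the best factor of a deterministic scheme is*

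$$\Theta\!\left(\frac{r+1}{r+1-k}\Big(\frac ks\Big)^{2h-2}\right).$$

*For $0\le s<\sqrt k$ it is $\Omega(\rho k^{h-1})$, and it is $\Theta(\rho k^{h-1})$ if the GTZ conjecture holds. The implied constants depend only on $h$.*

*Proof.* Combine Theorems 5 and 6. For the conditional statement, take $\omega=\sqrt{18k}$ and find the rows by exhaustive search. □

### 4.3 Discussion

**(1) The original setting.** Take $h=2$, $s=0$ and $r=k$. Theorem 5 gives the factor $O(k^3)$ for blocks of any width, against $O(k^2l)$ in Pi *et al.* [2013]. Their suggested partition has about $\sqrt{n/k}$ blocks of width $\sqrt{nk}$. Theorem 6 applies to it once $n$ is a sufficiently large multiple of $k^3$. In that range, no choice of deterministic base algorithms gives a factor $o(k^2)$.

**(2) How much oversampling is needed.** For fixed $h$ and the trees of Theorem 6, a deterministic scheme can achieve $O(\rho)$ if and only if $s=\Omega(k)$. Keeping $k+o(k)$ columns per block is not enough.

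**(3) Randomization removes the loss.** For $r=k+s$, the expected factor $\rho$ follows from known negative dependence results. We include the argument for comparison. Shah and Urschel [2026] use a related nesting of volume samples for pivoting.

Suppose first that the columns of $M$ are independent. Let $\mu_v$ choose $r$ columns below $v$ with probability proportional to their squared volume, or all of them if there are fewer than $r$. This measure is strongly Rayleigh. Hence, for any set $J$ of columns, the law of $S\cap J$ given $S\setminus J=T$ decreases stochastically as $T$ grows [Borcea *et al.*, 2009].

Let $J$ be the set of columns below a child $u$. Each such conditional law is dominated by $\mu_u$. This is trivial if $|J|<r$, and otherwise $\mu_u$ is the case $T=\emptyset$. Revealing the children in turn shows that $\mu_v$ is dominated by the product of the $\mu_u$. By Strassen's theorem, a rule depending only on $M_v$ can thin independent samples from the children into a sample from $\mu_v$.

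The root thus obtains an exact volume sample, which satisfies (1) in expectation [Guruswami and Sinop, 2012]. For general $M$, append the rows $\eta I$ and take the limits of these laws as $\eta\to0$. The domination and the error bound both pass to the limit. We make no claim about the running time of this rule.

**(4) Scope.** The bounds concern the Frobenius norm and one upward pass. The optional adaptive sampling stage of Pi *et al.* revisits discarded columns, so it lies outside the model. Even for $s\ge\sqrt k$, our bounds differ by a factor $h^{O(h)}$ when $h$ grows.

## 5 Conclusion

Each intermediate round of a deterministic divide-and-combine scheme multiplies the best possible error factor by about $(k/s)^2$, when $s\ge\sqrt k$ spare columns are kept. A weighted polynomial-time scheme attains this, and neither more computation nor more side information improves it. Without spare columns the loss per round is between order $k$ and order $k^2$, and the GTZ conjecture would make $k$ the correct order.
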